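# Existence of the maximum likelihood estimator in variance function additive partial linear models

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a variance function additive partial linear model with exponential link, the mean and the log standard deviation are both additive partial linear functions. We ask how many knots can be used before the unpenalized joint likelihood of the two spline fits ceases to have a maximum. We take equally spaced knots, splines of degree $\varrho\ge1$, continuous errors, bounded nondegenerate linear covariates, and a design density bounded away from zero and infinity. The critical number of knots has order $n/\log n$ with one nonparametric component, $(n^{\varrho+2}/\log n)^{1/(2\varrho+3)}$ with two, and only $n^{1/2}$ with three or more. For three or more components and a uniform design the transition is sharp. Its location is determined by an extremal constant for splines and a load threshold from cuckoo hashing. Below this sharp threshold, for normal errors and Hölder components, every global maximizer attains the usual spline rate in Rényi divergence, up to a logarithmic factor.

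**AMS subject classifications:** Primary 62G08; secondary 62G20, 41A15.

**Keywords and phrases:** Heteroscedasticity, phase transition, regression spline, unbounded likelihood, variance function.

## 1. Introduction

Additive models are attractive because, in least squares estimation, several components can be fitted at the rate available for one (Stone, 1985). When the errors are heteroscedastic, it is natural to model the log standard deviation additively too. Such models extend the log-linear variance model of Harvey (1976) and are routinely fitted by joint, usually penalized, likelihood (Rigby and Stasinopoulos, 2005).

Fang et al. (2015) studied variance function additive partial linear models (VF-APLMs). With the exponential link used in their examples, the data are an i.i.d. sample of size $n$ from

$$
\begin{aligned}
Y&=\mu_0(X,Z)+\exp\{v_0(X,Z)\}\,\epsilon,\\
\mu_0&=X^T\alpha_0+\sum_{k=1}^K g_{0k}(Z_k),\qquad v_0=X^T\beta_0+\sum_{k=1}^K h_{0k}(Z_k),
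\end{aligned}\tag{1}
$$

where $X\in\mathbb R^d$, $Z\in[0,1]^K$, and the intercepts are absorbed in the additive parts. They approximate the components by splines with $o(n^{1/4})$ knots, fit the mean and the scale in turn, and stop after one round of reweighting. One may ask why the two functions should not simply be fitted jointly. The first thing to settle is whether the joint fit exists.

That a heteroscedastic likelihood can be unbounded is known (Crisp and Burridge, 1994). In flexible models this is usually attributed to a mean that is rich enough to interpolate the data; see Wong-Toi et al. (2025). Sharp existence thresholds are available for binary regression, where the critical number of parameters is proportional to $n$ (Candès and Sur, 2020; Tang and Ye, 2020). We know of no published threshold for spline models of the form (1).

In this paper we determine the order of the threshold for every $K$, for equally spaced knots and under the design conditions of Section 3. The breakdown comes long before the mean can interpolate the sample. When $K\ge3$, it occurs with $O(n^{1/2})$ parameters, even if the true errors are homoscedastic and normal. The cause is an interaction between the two additive structures. One component of the scale can single out a thin slab of observations, and the *other* components of the mean can interpolate that slab. For $K\ge3$ and a uniform design we also find the constant, and for normal errors we show that the global maximizer remains accurate all the way up to it.

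The main difficulty is to exclude every other route to an unbounded likelihood. At the threshold the scale has as many parameters as a slab has observations, so a uniform law of large numbers over the scale class cannot give the constant. We show instead that a collapse must be driven by boundedly many spline coefficients.

Section 2 describes the estimator and the two constants. Section 3 states the results, Section 4 gives numerical values, and Section 5 contains some discussion. The proofs are in the Appendix.

## 2. Methods

### 2.1. Spline approximation

Throughout, $d\ge0$, $K\ge1$ and $\varrho\ge1$ are fixed, and $J=J_n\le n$ is the number of knot intervals. Let $B_1,\dots,B_{J+\varrho}$ be the B-splines of degree $\varrho$ on $[0,J]$ with simple interior knots at the integers. Let $\mathcal V$ be the space of functions

$$
v(x,z)=x^Tb+\sum_{k=1}^K\sum_{j=1}^{J+\varrho}c_{kj}B_j(Jz_k).\tag{2}
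$$

We write $v_i=v(X_i,Z_i)$.

### 2.2. The joint estimator

For fixed $q\ge1$, the joint estimator minimizes

$$
L_q(\mu,v)=\sum_{i=1}^n\Big\{v_i+\frac1q|Y_i-\mu_i|^qe^{-qv_i}\Big\},\qquad \mu,v\in\mathcal V.\tag{3}
$$

Up to a constant, $L_2$ is the negative normal log-likelihood and $L_1$ is its Laplace counterpart. Both occur in the procedure of Fang et al. (2015). Their weighted mean step minimizes $L_2$ over $\mu$. Their weighted absolute residual step, with the weights evaluated at its solution, solves the score equation of $L_1$ for $v$.

Call a set $S$ of observations *free* if functions in $\mathcal V$ can take arbitrary values on it. Suppose that

$$
\sum_{i=1}^n v_i<0\quad\text{and}\quad\{i:v_i<0\}\text{ is free}.\tag{4}
$$

If $\mu$ interpolates the responses on this set, then $L_q(\mu,tv)=t\sum_iv_i+O(1)\to-\infty$ as $t\to\infty$.

### 2.3. Two constants

The first constant measures how small the negative set in (4) can be. Let $\mathcal S$ be the space of compactly supported splines of degree $\varrho$ on $[0,\infty)$ with simple knots at the positive integers. With $|\cdot|$ denoting Lebesgue measure, put

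$$
a_\varrho=\inf\Big\{|\{s<0\}|:\ s\in\mathcal S,\ \int s<0\Big\}.\tag{5}
$$

A polynomial version of this problem was studied by Arestov and Raevskaya (1997). Lemma 5 shows that $a_\varrho>0$, that $a_1=2/3$, and that $0.211<a_3<0.343$.

The second constant governs how many points the other components can interpolate. Let $r,\ell\ge2$. Each of $\lfloor\zeta N\rfloor$ items chooses $r$ independent uniform windows of $\ell$ consecutive positions in a cycle of length $N$. Items are to be placed at distinct positions within their own windows. Walzer (2018, Main Theorem and Propositions 1 and 4) determined a constant $\gamma_{r,\ell}\in(0,1)$ with the following properties, both holding with probability tending to one:

- if $\zeta<\gamma_{r,\ell}$, all items can be placed;
- if $\zeta>\gamma_{r,\ell}$, a fraction bounded away from zero must be left out.

## 3. Theoretical Results

We use the following assumptions.

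(A1) $Z$ has a density bounded away from zero and infinity on $[0,1]^K$.

(A2) $X$ is bounded, and the eigenvalues of $\mathrm{Cov}(X\mid Z)$ are bounded away from zero.

(A3) $\epsilon$ is independent of $(X,Z)$ and its distribution has no atoms.

(A4) $\epsilon\sim N(0,1)$, and the $g_{0k}$ and $h_{0k}$ are Hölder smooth of order $p\in(0,\varrho+1]$.

We write w.h.p. for "with probability tending to one". Define

$$
J_n^*=\begin{cases}n/\log n,&K=1,\\ (n^{\varrho+2}/\log n)^{1/(2\varrho+3)},&K=2,\\ n^{1/2},&K\ge3.\end{cases}
$$

**Theorem 1.** *Under Assumptions (A1)–(A3):*

*(i) if $J/J_n^*\to0$, then w.h.p. $L_q$ attains its minimum;*

*(ii) if $J/J_n^*\to\infty$, then w.h.p. $\inf L_q=-\infty$.*

**Theorem 2.** *Let $K\ge3$, let $Z$ be uniform on $[0,1]^K$, and put*

$$
\tau^*=\frac{a_\varrho}{(K-1)\,\gamma_{K-1,\varrho+1}}.
$$

*Under Assumptions (A2) and (A3):*

*(i) if $\limsup J^2/n<\tau^*$, then w.h.p. $L_q$ attains its minimum;*

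*(ii) if $\liminf J^2/n>\tau^*$, then w.h.p. $\inf L_q=-\infty$.*

To measure accuracy, let

$$
H_i(\mu,v)=\log\cosh(v_i-v_{0i})+\frac{(\mu_i-\mu_{0i})^2}{2(e^{2v_i}+e^{2v_{0i}})}.
$$

This is the Rényi divergence of order $1/2$ between the fitted and the true normal law of $Y_i$. It dominates their squared Hellinger distance.

**Theorem 3.** *Let Assumptions (A1)–(A4) hold. Suppose that either $J=o(n^{1/2})$ or the conditions of Theorem 2(i) hold. Then, uniformly over the global minimizers $(\hat\mu,\hat v)$ of $L_2$,*

$$
\frac1n\sum_{i=1}^nH_i(\hat\mu,\hat v)=O_p\Big(\frac{J\log^2n}{n}+J^{-2p}\Big).
$$

**Remark 1.** The thresholds do not depend on $q$, on $d$, or on the true functions. For cubic splines, the exponent of $n$ falls from $1$ to $5/9$ to $1/2$ as the second and third components are added.

**Remark 2.** In the setting of Theorems 2 and 3 there is no intermediate phase. On one side of $\tau^*$ the unconstrained global maximizer of the likelihood has the usual rate up to a logarithm. On the other side the likelihood is unbounded.

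**Remark 3.** For $K\ge3$, the usual choice $J\asymp n^{1/(2p+1)}$ gives a joint estimator if $p>1/2$ and an unbounded likelihood if $p<1/2$. For $K=2$ the dividing smoothness is $(\varrho+1)/(2\varrho+4)$. The range $J=o(n^{1/4})$ of Fang et al. (2015) lies well inside the region of existence.

## 4. Numerical Values

Table 1 combines Lemma 5 with the values of $\gamma_{r,\ell}$ tabulated by Walzer (2018), such as $\gamma_{2,2}\approx0.964995$ and $\gamma_{2,4}\approx0.998952$.

*Table 1. The critical value $\sqrt{\tau^*}$ of $J/\sqrt n$ for a uniform design.*

| | $K=3$ | $K=4$ | $K=6$ | $K=8$ |
|---|---|---|---|---|
| Linear splines | 0.588 | 0.472 | 0.365 | 0.309 |
| Cubic splines (bounds) | 0.325–0.414 | 0.265–0.338 | 0.205–0.262 | 0.173–0.222 |

These values are asymptotic, but they are not large. For cubic splines with $K=8$ and $n=800$, the formula gives fewer than seven knot intervals.

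## 5. Discussion

A count of parameters is a poor guide to whether a VF-APLM can be fitted jointly. For $K\ge3$, the relevant comparison is between the number of observations in one knot interval and the number of mean parameters. This gives a reason to use staged procedures, or to penalize the scale, well before overfitting of the mean would be a concern.

Our results concern the global optimum of the unpenalized criterion, and they do not exclude good local optima above the threshold. We have not determined the sharp constants for $K\le2$ or for nonuniform designs, nor the exact value of $a_\varrho$ for $\varrho\ge2$. For $K\le2$, the accuracy of the joint estimator between $n^{1/2}$ and $J_n^*$ also remains open.

## Appendix

Write $m=n/J$, $P_nv=n^{-1}\sum_iv_i$ and $v^\pm=\max(\pm v,0)$. Positive constants $c,C$ may change from line to line. They do not depend on $n$, nor on the auxiliary parameter $\eta$ unless so subscripted. We pass to subsequences when convenient.

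A *slab* is the set of observations for which one coordinate $JZ_{ik}$ lies in a given set. The *corank* of a set $S$ of observations is $\mathrm{cr}(S)=|S|-\dim\mathcal V|_S$. It is monotone in $S$, and it drops by at most one when a point is removed. Since $\dim\mathcal V\le CJ$, we have $|S|\le CJ+\mathrm{cr}(S)$.

The B-splines are nonnegative, uniformly Lipschitz, sum to one, and have supports of length at most $\varrho+1$. On a knot interval $I$, exactly $\varrho+1$ of them are active, and for $s=\sum_j c_jB_j$,

$$
\max_{j\text{ active on }I}|c_j|\le C\int_I|s|.\tag{A.1}
$$

See de Boor (2001). Define the norm

$$
N(v)=\min\Big\{|b|_1+J^{-1}\sum_{k,j}|c_{kj}|\Big\},
$$

the minimum being over the representations (2). Coefficients always refer to a minimizing representation. Supremum norms are taken over the support of $(X,Z)$.

### A.1. Proof of Theorem 1

**Lemma 1.** *Under (A1) and (A2), $\|v\|_\infty\le CJN(v)$ and $cN(v)\le E|v|\le CN(v)$. If $J\log n=o(n)$, then*

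$$
\sup_{N(v)\le1}|P_nv^\pm-Ev^\pm|=o_p(1).
$$

*Proof.* The upper bounds are immediate. By (A2),

$$
E(|v|\mid Z)\ge\tfrac12E\big[\,|b^T\{X-E(X\mid Z)\}|\ \big|\ Z\big]\ge c|b|_1.
$$

Hence the spline part $h$ of $v$ satisfies $\int|h|\le CE|v|$. Let $\bar h_k$ be the integral of $h$ over all coordinates but the $k$th. Then $h=\sum_k\bar h_k-(K-1)\int h$ and $\int|\bar h_k|\le\int|h|$. So (A.1) gives $N(h)\le C\int|h|$.

Symmetrization and contraction (Ledoux and Talagrand, 1991) bound the expected supremum by $4E\sup|n^{-1}\sum_i\sigma_iv_i|$, where the $\sigma_i$ are random signs. This supremum is attained at one of the $O(J)$ functions $\pm x_l$, $\pm JB_j(Jz_k)$. Bernstein's inequality bounds its expectation by $C\{(J\log n/n)^{1/2}+J\log n/n\}$. □

**Lemma 2.** *Under (A3), the following holds almost surely. If, for some $c>0$,*

$$
P_nv\ge cN(v)\tag{A.2}
$$

*for every $v\in\mathcal V$ that is nonnegative at the observations outside some free set, then $L_q$ attains its minimum.*

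*Proof.* A set that is not free carries weights $\omega\ne0$ annihilating $\mathcal V$, and $\sum\omega_iY_i\ne0$ almost surely. There are finitely many sets. Hence there is a $\delta>0$ such that $S=\{i:|Y_i-\mu_i|<\delta\}$ is free for every $\mu\in\mathcal V$.

Given $(\mu,v)$, let $t=\max_{i\notin S}v_i^-$, with $t=0$ if there is no such $i$. Applying (A.2) to $v+t$ gives

$$
L_q(\mu,v)\ge cnN(v+t)-nt+\delta^q(e^{qt}-1)/q.
$$

On a sublevel set, $t$ and $v$ are therefore bounded, and then so is the vector $(\mu_i)$. Continuity completes the proof. □

In the next lemma, points of $[0,J]^r$ are called *dependent* if sums of $r$ univariate splines cannot take arbitrary values on them.

**Lemma 3.** *(a) If distinct points of $[0,J]$ are dependent, then $\varrho+2$ of them lie in an interval of length $(\varrho+1)^2$.*

*(b) Let $r\ge2$ and $J\to\infty$. Take $M\le AJ$ independent points of $[0,J]^r$ with densities at most $AJ^{-r}$. There is a $\delta=\delta(A,r)>0$ such that w.h.p. no subset of at most $\delta J$ points is dependent.*

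*Proof.* A minimal dependent set carries nonzero weights that annihilate the splines in each coordinate. Sort one coordinate, and split it into groups at the gaps exceeding $\varrho+1$. No B-spline support meets two groups. So any polynomial of degree $\varrho$ agrees on one group with a spline that vanishes on the others. The weights in each group thus annihilate these polynomials, and each group has at least $\varrho+2\ge3$ points. This proves (a).

For (b), the coordinates are almost surely distinct. There are at most $2^aa^{a-b}$ ways to arrange $a$ points in $b$ ordered groups. For uniform points, a given arrangement has probability at most $(C/J)^{a-b}$. Summing over $b\le a/3$ gives at most $(Ca/J)^{2a/3}$, provided that $a/J$ is small. Use this bound in two coordinates; the density bound costs a factor $C^a$. The expected number of minimal dependent sets of size $a$ is then at most

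$$
\binom Ma(Ca/J)^{4a/3}\le\{C'(a/J)^{1/3}\}^a.
$$

For small $\delta$, the sum over $3\le a\le\delta J$ tends to zero. □

*Proof of Theorem 1(i).* Since $P_nv=P_n|v|-2P_nv^-$, Lemma 1 gives (A.2) as soon as $P_nv^-$ is a sufficiently small multiple of $N(v)$. If $v$ is nonnegative outside a set of $O(J)$ observations, then

$$
P_nv^-\le CJ\|v\|_\infty/n\le C(J^2/n)N(v).\tag{A.3}
$$

This settles the case $J=o(n^{1/2})$, for every $K$.

It remains to treat $K\le2$ with $J>n^{1/4}$. Fix $\eta>0$ with $1/\eta$ an integer. We claim that, uniformly over additive splines $h$ that are nonnegative outside a free set $S$,

$$
Eh^-\le\{C\eta+o_p(1)\}N(h).\tag{A.4}
$$

This suffices. Given $v$, apply (A.4) to $h=v-x^Tb+\|X^Tb\|_\infty\ge v$, for which $N(h)\le CN(v)$. Then note that $P_nv^-\le P_nh^-+C|b|_1|S|/n$, use Lemma 1, and take $\eta$ small.

Divide each axis into $Q=J/\eta$ equal pieces, giving $Q^K$ cells. For a cell $e$, let $\nu_e$ be the sum of the absolute coefficients of $h$ that are active on it. On $e$ we have $|h|\le\nu_e$, and the oscillation of $h$ is at most $C\eta\nu_e$. Hence $h\ge-C\eta\nu_e$ on any cell that contains an observation outside $S$.

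If $K=1$, then $m/\log n\to\infty$, so w.h.p. every cell contains more than $d+\varrho+1$ observations. They cannot all belong to $S$. Since $\sum_e\nu_e\le CQN(h)$, (A.4) follows.

If $K=2$, consider the first $n'$ observations, where $n'$ is an independent Poisson variable with mean $n/2$. W.h.p. $n'\le n$. Call a cell *heavy* if it contains at least $\varrho+2$ of these observations. The indicators $\xi_e$ of heavy cells are independent. Their means lie between $c\pi$ and $C\pi$, where $\pi=\min(1,n/Q^2)^{\varrho+2}$. The hypothesis on $J$ gives $\pi Q/\log n\to\infty$. So w.h.p. each row and each column has at most $C\pi Q$ heavy cells.

Call a heavy cell *exceptional* if all its observations belong to $S$. If a row has $u$ exceptional cells, they contain at least $u(\varrho+2)$ points of $S$. On these points $\mathcal V$ has dimension at most $d+(u+1)(\varrho+1)$. Thus $u\le d+\varrho+1$, and the same bound holds for columns.

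A family with at most $R$ cells in each row and column has $\sum\nu_e\le CRQN(h)$. Writing $h_e$ for the value of $h$ at the center of $e$, we obtain

$$
\sum_e\xi_eh_e^-\le(C\eta\pi Q^2+CQ)N(h).
$$

The symmetrization argument of Lemma 1, applied to the $\xi_e$, gives

$$
E\sup_{N(h)\le1}\Big|\sum_e(\xi_e-E\xi_e)h_e^-\Big|\le C_\eta Q\{(\pi Q\log n)^{1/2}+\log n\}=o(\pi Q^2).
$$

Therefore $Q^{-2}\sum_eh_e^-\le\{C\eta+o_p(1)\}N(h)$. The oscillation bound and (A1) now give (A.4). □

*Proof of Theorem 1(ii).* By (4) with $v=-B_j(Jz_1)$, it suffices to find a B-spline whose slab is nonempty and free.

Let $K=1$, so that $1\le m=o(\log n)$. The number of B-splines whose support contains exactly one observation has mean at least $cJme^{-Cm}=n^{1-o(1)}$. Moving one observation changes this number by $O(1)$, so its variance is $O(n)$. It is positive w.h.p., and a single observation is free.

Let $K\ge2$, so that $m=o(J)$. W.h.p. at least $cJ$ knot intervals of the first coordinate are occupied, because their indicators are negatively correlated and have means at least $c$. We can therefore select $c'J$ B-splines with disjoint supports whose slabs contain between $1$ and $Cm$ observations. Condition on the first coordinates. The remaining coordinates of different observations are independent and have bounded densities.

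If $K\ge3$, Lemma 3(b) shows that the first selected slab is free w.h.p.

If $K=2$, then $\theta=m^{\varrho+2}/J^{\varrho+1}=o(\log n)$. Within a selected slab, consider the events that a given set of $\varrho+2$ second coordinates, scaled by $J$, lies in an interval of length $(\varrho+1)^2$. There are at most $Cm^{\varrho+2}$ such events. Each has probability at most $CJ^{-\varrho-1}$ and is independent of all but $Cm^{\varrho+1}$ of the others. Since $m=o(J)$, the Lovász local lemma (Alon and Spencer, 2016, Lemma 5.1.1) shows that none occurs with probability at least $e^{-C\theta}=n^{-o(1)}$. In that case the slab is free by Lemma 3(a). The $c'J\ge n^{1/2}$ slabs are conditionally independent, so w.h.p. one of them is free. □

### A.2. Proof of Theorem 2

Write $r=K-1$, $\ell=\varrho+1$ and $\gamma=\gamma_{r,\ell}$. Ranks of sparse random matrices were linked to hashing thresholds by Dietzfelbinger et al. (2010). We prove the version that we need using the pinning device of Coja-Oghlan et al. (2019).

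**Lemma 4.** *Take $M=\lfloor\zeta rJ\rfloor$ independent uniform points of $[0,J]^r$, with $J\to\infty$. Let $\Delta_M$ be $M$ minus the rank of their additive B-spline design matrix. If $\zeta<\gamma$, then $\Delta_M=0$ w.h.p. If $\zeta>\gamma$, there is a $c>0$ such that $P(\Delta_M\ge cJ)\ge1-e^{-cJ}$ for large $J$.*

*Proof.* Each row is supported on $r$ windows of $\ell$ consecutive columns, one window for each coordinate. Call a row *generic* if its entries in these windows are replaced by independent normal variables. When all rows are generic, the rank is almost surely the size of a maximum matching between rows and columns.

This bipartite graph has the same local weak limit as the graph of Section 2.3 with $N=rJ$. In both, the numbers of items choosing nearby windows are asymptotically independent Poisson variables with mean $r\zeta$, and the other windows of those items are far apart. The normalized matching number converges to a function of the local weak limit (Bordenave et al., 2013, Theorem 1). So for generic rows, the expected rank deficiency is $o(J)$ if $\zeta<\gamma$ and at least $cJ$ if $\zeta>\gamma$.

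We now compare spline rows with generic rows. A *round of pinning* chooses a uniform window in each coordinate and appends the $r\ell$ unit rows of these windows. Append $u$ independent rounds, with $u$ uniform on $\{0,\dots,T-1\}$. This changes the rank by at most $r\ell T$.

Replace the rows one at a time. At a given step, let $\mathcal N_u$ be the null space of all the other rows, including the pins. Call a window *frozen* if every vector in $\mathcal N_u$ vanishes on it. Let $\phi_k(u)$ be the probability that an independent uniform window in coordinate $k$ is frozen. Almost surely:

- the generic row lies in the span of the others exactly when all its windows are frozen;
- the spline row lies in that span exactly when every additive spline with coefficients in $\mathcal N_u$ vanishes on the whole product of knot intervals containing the point.

The first event implies the second. If only the second occurs, then every vector in $\mathcal N_u$ is constant on each of the $r$ windows, and these constants sum to zero. Some window is then not frozen, but becomes frozen when the other $r-1$ are pinned. The windows are independent, so this has probability at most $\sum_k\{\phi_k(u+1)-\phi_k(u)\}$. The average of this bound over $u$ is at most $r/T$.

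The two expected ranks thus differ by at most $2r\ell T+Mr/T$, which is $O(J^{1/2})$ for $T=\lceil J^{1/2}\rceil$. For $\zeta>\gamma$, the bounded differences inequality finishes the proof.

For $\zeta<\gamma$, let $\pi_M=E\Delta_M-E\Delta_{M-1}$. This is the probability that a given row lies in the span of the others, and it is nondecreasing in $M$. Take $M'=\lfloor\zeta'rJ\rfloor$ with $\zeta<\zeta'<\gamma$. Then $(M'-M)\pi_M\le E\Delta_{M'}=o(J)$, so $\pi_M\to0$. Hence only $o_p(J)$ rows belong to minimal dependent sets. Lemma 3(b) excludes minimal dependent sets of that size, so $\Delta_M=0$ w.h.p. □

**Lemma 5.** *(a) We have $0<a_\varrho\le(2^{1+1/\varrho}-2)/(2^{1+1/\varrho}-1)$. Moreover, $a_1=2/3$ and $a_3\ge1/2-1/\sqrt{12}$.*

*(b) For each $a\in(0,a_\varrho)$ there is a $c>0$ such that $\int s\ge c\int s^-$ whenever $s\in\mathcal S$ and $|\{s<0\}|\le a$.*

*Proof.* (a) Equivalence of norms on each knot interval gives $\int s^-\le C|\{s<0\}|\int|s|$, so $a_\varrho>0$. For the upper bound, take $s(x)=(2-x)_+^\varrho-b(1-x)_+^\varrho$ and let $b\downarrow2^{\varrho+1}$.

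Let $\varrho=1$ and $|\{s<0\}|<2/3$. Here $\int s=s(0)/2+\sum_{j\ge1}s(j)$, and the neighbors of a negative node are positive. The function $\psi(x)=x/(1-x)$ is superadditive, with $\psi(1/3)=1/2$ and $\psi(2/3)=2$. If a negative node $j$ and its neighbor $j'$ enclose negative length $x$, then $|s(j)|=\psi(x)s(j')$.

Charge the contribution of each negative node $j$ to its largest neighbor $j'$. The charge is at most $\psi(x_j)s(j')/2$, where $x_j$ is the total negative length adjacent to $j$. By superadditivity, an interior node $j'$ is charged at most $s(j')$ in all. Node $0$ can be charged only across a negative length below $1/3$, and so is charged at most $s(0)/2$. Hence $\int s\ge0$.

Let $\varrho=3$ and $|\{s<0\}|<1/2-1/\sqrt{12}$. For a knot interval with midpoint $x$, there are $0<u<1/\sqrt{12}<w<1/2$ such that $s\ge0$ at $x\pm u$ and $x\pm w$. These points carry a positive quadrature rule that is exact for cubics on the interval. Again $\int s\ge0$.

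(b) Normalize so that $\int s^-=1$. Then $\min s\le-1/a$, so some coefficient satisfies $c_j\le-1/a$. By (A.1) and the Remez inequality, $\{|s|\le\delta\}$ meets the support of $B_j$ in measure at most $C(a\delta)^{1/\varrho}$. For a small $\delta$ depending only on $a$ and $\varrho$, the negative set of $s-\delta B_j$ therefore has measure less than $a_\varrho$. Thus $\int s\ge\delta\int B_j\ge\delta/(\varrho+1)$. □

**Truncation.** The following construction is used twice. Suppose that every knot interval in every coordinate contains at most $Cm$ observations, which holds w.h.p. when $J=O(n^{1/2})$. Given $v$ and $\lambda\ge\|X^Tb\|_\infty$, define:

- $G=\{(k,j):|c_{kj}|>\lambda\}$ and $s_k=\sum_{j:(k,j)\in G}c_{kj}B_j$;
- $U_k$, the union of the supports of the B-splines in $s_k$, and $U=\{i:JZ_{ik}\in U_k\text{ for some }k\}$;
- $u_k$, the sum of the B-splines active on $U_k$;
- $t_k=s_k+(K+2)\lambda u_k$ and $w(z)=\sum_kt_k(Jz_k)$.

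Since $|v-\sum_ks_k(Jz_k)|\le(K+1)\lambda$, and $u_k=1$ on $U_k$, we have

$$
\begin{gathered}
\|v-w\|_\infty\le C\lambda,\qquad \sum_{i=1}^nw_i\le\sum_{i\in U}v_i+C\lambda|G|m,\\
w_i\ge v_i+\lambda\ \ (i\in U),\qquad w_i\ge0\ \text{ and }\ |v_i|\le(K+1)\lambda\ \ (i\notin U).
\end{gathered}\tag{A.5}
$$

Suppose also that the coefficients exceeding $\lambda_0$ in absolute value have absolute sum at most $F$. Then the sum of $\lambda|G|$ over the levels $\lambda=2^l\lambda_0$, $l\ge0$, is at most $2F$. Hence among any $L$ such levels there is one with

$$
\lambda|G|\le2F/L.\tag{A.6}
$$

**Lemma 6.** *Assume either (A1), (A2) and $J=o(n^{1/2})$, or the design conditions of Theorem 2 and $J^2/n\to\tau\in(0,\tau^*)$. Then there are $\kappa,c>0$ such that w.h.p. (A.2) holds for every $v$ that is nonnegative outside a set $S$ with $\mathrm{cr}(S)\le\kappa J$.*

*Proof.* Take $\kappa\le1$, so that $|S|\le CJ$. The first case follows from (A.3).

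In the second case $m\asymp J$. Fix $a',a$ with $\tau r\gamma<a'<a<a_\varrho$. Normalize so that $N(v)=1/J$, which gives $\sum|c_{kj}|\le1$ and $|b|_1\le1/J$. Suppose that $\sum_iv_i\le\eta m$. We derive a contradiction for a small fixed $\eta$, on an event that holds w.h.p. and does not depend on $v$.

By Lemma 1, $\sum_iv_i^-\ge cm$. By (A.6), we can truncate at a level $\lambda\in[c_\eta,\eta]$ with $\lambda|G|\le\eta$. In particular, $|G|\le C_\eta$. By (A.5),

$$
\sum_{i\in U}v_i\le\eta m+C\lambda|S|,\qquad \sum_iv_i^-\le\sum_iw_i^-+C\lambda|S|.
$$

Consequently $\sum_iw_i\le C\eta m$ and $\sum_iw_i^-\ge cm$. Each $t_k(Jz_k)$ has norm at most $C/J$, so Lemma 1 converts these bounds into

$$
\sum_k\int t_k\le C\eta,\qquad\sum_k\int t_k^-\ge c.
$$

For large $J$, each $t_k$ vanishes on some knot interval. It therefore splits into two members of $\mathcal S$, one of them reflected. For small $\eta$, Lemma 5(b) forces $|\{t_k<0\}|>a$ for some $k$.

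This negative set is a union of at most $C_\eta$ intervals within $U_k$. So it contains a set $E$ of measure at least $a'$ that is a union of at most $C_\eta$ intervals with endpoints in $J^{-1}\mathbb Z$ and meets at most $C_\eta$ knot intervals. There are only polynomially many such sets $E$.

Fix $\zeta$ with $\gamma<\zeta<a'/(r\tau)$. For a fixed $E$, the slab $\{i:JZ_{ik}\in E\}$ has at least $\zeta rJ$ observations, except with exponentially small probability. Their other $r$ coordinates are independent and uniform. By Lemma 4 and a union bound, w.h.p. every such slab has corank at least $c_1J$ for the splines in those coordinates, where $c_1$ depends only on $\zeta$, $r$ and $\varrho$. Adding $X$ and the $k$th component raises the rank by at most $C_\eta$.

W.h.p. every product of two knot intervals contains at most $C\log n$ observations. Hence all but $C_\eta\log n$ observations of our slab have $JZ_{il}\notin U_l$ for every $l\ne k$. For these observations $v_i<t_k(JZ_{ik})<0$, so they belong to $S$. Thus $\mathrm{cr}(S)\ge c_1J-C_\eta\log n$. This is a contradiction if $\kappa<c_1$. □

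*Proof of Theorem 2.* By Theorem 1 we may assume that $J^2/n\to\tau\in(0,\infty)$. Part (i) follows from Lemmas 2 and 6.

For (ii), $\tau r\gamma>a_\varrho$. Choose $s\in\mathcal S$ with $\int s<0$ and $a=|\{s<0\}|<\tau r\gamma$, and put $v=s(Jz_1)$. Then $\sum_iv_i=m\{\int s+o_p(1)\}$, which is negative w.h.p. The set $\{i:v_i<0\}$ has $am\{1+o_p(1)\}$ members, and $am/(rJ)\to a/(r\tau)<\gamma$. Given the first coordinates, Lemma 4 shows that this set is free w.h.p. So (4) holds. □

### A.3. Proof of Theorem 3

Along subsequences Lemma 6 applies, and $J\le Cm$. Put

$$
l_i(\mu,v)=v_i-v_{0i}+\tfrac12(Y_i-\mu_i)^2e^{-2v_i}-\tfrac12\epsilon_i^2,\qquad\Lambda=\sum_il_i(\hat\mu,\hat v).
$$

Take spline approximants of $\mu_0$ and $v_0$ with uniform error $O(J^{-p})$ (de Boor, 2001). At these approximants, $\sum_il_i$ has mean $O(nJ^{-2p})$, and its negative part has mean at most one because $E\exp(-\sum_il_i)=1$. Hence

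$$
\Lambda^+=O_p(1+nJ^{-2p}).\tag{A.7}
$$

We work on the following events, which hold w.h.p. by Gaussian and binomial tail bounds:

- $|Y_i|+\epsilon_i^2\le C\log n$ for all $i$;
- in each scaled coordinate, all intervals of a given fixed length contain between $cm$ and $Cm$ observations;
- each product of two knot intervals contains at most $C(n/J^2+\log n)$ observations.

The score equation for the intercept of $v$ is

$$
\sum_i(Y_i-\hat\mu_i)^2e^{-2\hat v_i}=n.\tag{A.8}
$$

*Step 1: a preliminary bound.* Let $S=\{i:|Y_i-\hat\mu_i|\le n^{-A}\}$. If $\mathrm{cr}(S)>\kappa J$, then $S$ has a subset of size at most $CJ$ and corank $\lceil\kappa J\rceil$. Given the design, the responses on a fixed such subset lie within distance $n^{1/2-A}$ of the restriction of $\mathcal V$ with probability at most $(Cn^{1/2-A})^{\kappa J}$. There are at most $n^{CJ}$ subsets. So for a large constant $A$, w.h.p. $\mathrm{cr}(S)\le\kappa J$.

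Outside $S$, (A.8) gives $\hat v_i\ge-t_0$, where $t_0=(A+1)\log n$. Also $P_n\hat v\le L_2(0,0)/n\le C$ w.h.p. Applying Lemma 6 to $\hat v+t_0$ gives

$$
N(\hat v)\le C\log n.\tag{A.9}
$$

*Step 2: a uniform inequality.* Write $\hat l_i$ and $\hat H_i$ for the values at $(\hat\mu,\hat v)$. We claim that w.h.p.

$$
\sum_{i\in W}\hat l_i\ge\sum_{i\in W}\hat H_i-CJt\quad\text{whenever } t\ge\log n\text{ and }\max_{i\in W}|\hat v_i|\le t.\tag{A.10}
$$

Here $W$ is the complement of any union, possibly empty, of slabs over knot intervals.

We use the affinity argument of Barron and Cover (1991). It suffices to consider integer $t$. By (A.8), $|\hat\mu_i|\le e^{2t}$ on $W$. The restrictions to $W$ of pairs $(\mu,v)$ satisfying these two bounds form a bounded subset of a space of dimension $O(J)$. This subset has an $e^{-8t}$-net of size $e^{CJt}$ in the maximum norm. Passing to the net changes $\sum_W(l_i-H_i)$ by at most one, because the derivatives of the summands are $O(e^{6t})$.

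At each net point, $\exp\{-\frac12\sum_W(l_i-H_i)\}$ has conditional mean one given the design. Markov's inequality and a union bound over the net, over $t$, and over at most $2^{KJ}$ sets $W$ prove (A.10).

Let $T$ be the largest absolute spline coefficient of $\hat v$. By (A.9), $\|\hat v\|_\infty\le KT+C\log n$. Therefore

$$
\sum_i\hat H_i\le\Lambda+CJ(T+\log n).\tag{A.11}
$$

*Step 3: large coefficients are costly.* We show that, for a large constant $M$, $T\ge M\log^2n$ implies $\Lambda\ge cJT$. This gives $JT\le C(\Lambda^++J\log^2n)$ in all cases, and the theorem then follows from (A.7) and (A.11).

We may assume that $\Lambda\le JT$, so that $\sum_i\hat H_i\le CJT$. For a coefficient $c_{kj}$ of $\hat v$, choose a knot interval in the support of $B_j$ and consider its slab. By (A.1) and the Lipschitz property, the $k$th component has absolute value at least $c|c_{kj}|$ on a subinterval of length $c$. By the cell counts and (A.9), the absolute values of the other terms of $\hat v$, summed over the slab, are at most

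$$
C(m+J\log n)N(\hat v)\le Cm\log^2n.
$$

Thus, for a constant $M_0$ not depending on $M$,

$$
\sum_{i\in\text{slab}}|\hat v_i|\ge cm|c_{kj}|\quad\text{if }|c_{kj}|>M_0\log^2n.
$$

In particular, $\|\hat v\|_\infty\ge cT$. Now $\hat H_i\ge|\hat v_i|-C$, and each observation lies in boundedly many of these slabs. So the coefficients exceeding $M_0\log^2n$ in absolute value have absolute sum at most $CJT/m\le CT$.

Fix a small $\eta$, and then take $M$ large. By (A.6), we can truncate $\hat v$ at a level $\lambda$ with

$$
M_0\log^2n\le\lambda\le\eta T,\qquad\lambda|G|\le\eta T.
$$

For large $n$, this level exceeds both $t_0$ and $\|X^Tb\|_\infty$. By (A.5), $w$ is nonnegative outside $S$, and $\|w\|_\infty\ge cT$. Lemmas 1 and 6 give $\sum_iw_i\ge cnN(w)\ge cmT$. Using (A.5) again,

$$
\sum_{i\in U}\hat v_i\ge(c-C\eta)mT.
$$

On $U$ we have $\hat l_i\ge\hat v_i-\lambda$, and $\lambda|U|\le C\eta mT$. Outside $U$, (A.10) with $t=(K+1)\lambda$ gives $\sum_{i\notin U}\hat l_i\ge-C\eta JT$. Adding the two parts yields $\Lambda\ge(c-C\eta)mT$, which is at least $c'JT$ for small $\eta$. □
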